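\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[The Pascal Matrix and a Cyclic Symmetry]
{The Pascal Matrix, a Cyclic Symmetry and Commuting Jacobi Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Casper and Zurri\'an found two Jacobi matrices commuting with the semi-infinite symmetric Pascal matrix, and one commuting with the $N\times N$ Pascal matrix for each $N$. We give a short, self-contained proof of their theorem. The semi-infinite Pascal matrix cyclically intertwines a diagonal, a lower bidiagonal and an upper bidiagonal matrix. It therefore commutes with their sum and with the sum of their three cyclic products. Up to scaling and adding multiples of the identity, these sums are the two Jacobi matrices. The finite case follows by truncation.
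\end{abstract}

\maketitle

\section{Introduction}

Slepian and Pollak \cite{SP} analyzed the integral operator of time and band limiting by means of a differential operator which commutes with it. For a full matrix, the same role can be played by a commuting Jacobi matrix, that is, a symmetric tridiagonal matrix with positive entries next to the diagonal. This paper concerns the semi-infinite symmetric Pascal matrix
$$T_{jk}=\binom{j+k}{j}=\frac{(j+k)!}{j!\,k!},\qquad j,k\geq 0,$$
and its upper left $N\times N$ block $T_N$. Our purpose is to give a simple proof of the following result.

\begin{maintheorem}[Casper and Zurri\'an \cite{CZ}]
Let $J$ and $\wt J$ be the semi-infinite Jacobi matrices with entries
$$J_{n-1,n}=n,\quad J_{nn}=-n,\qquad \wt J_{n-1,n}=n^3,\quad \wt J_{nn}=-2n^3-3n^2-2n.$$
Then $JT=TJ$ and $\wt JT=T\wt J$. For every $N\geq 1$, the upper left $N\times N$ block $J_N$ of $N^2J-\wt J$ is a Jacobi matrix satisfying $J_NT_N=T_NJ_N$.
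\end{maintheorem}

The proof rests on one observation. There are a diagonal matrix $X$, a lower bidiagonal matrix $L$ and an upper bidiagonal matrix $U$ such that
$$XT=TL,\qquad LT=TU,\qquad UT=TX.$$
Hence $T$ commutes with every polynomial in these three matrices which is unchanged by the rotation $X\mapsto L\mapsto U\mapsto X$. The matrices in the theorem are two such polynomials:
$$J=2I+X+L+U,\qquad 3\wt J=I-(XLU+LUX+UXL).$$
This also explains the shape of the result. A product of $X$, $L$ and $U$ in any order is tridiagonal, so the rotation supplies one commuting tridiagonal matrix with linear entries and one with cubic entries.

To our knowledge, the only earlier proof of the whole theorem is the one in \cite{CZ}. It factors $T$ into triangular Pascal matrices, constructs a generalized Fourier map between two algebras of difference operators, and characterizes commutation with $T$ in terms of that map. The images of $J$ and $\wt J$ are then computed, which for $\wt J$ means expanding a cubic expression in noncommuting operators and cancelling its higher shifts. We use none of these steps, and every matrix other than $T$ that we multiply is at most tridiagonal. We do keep from \cite{CZ} the general idea of moving banded matrices across a binomial kernel, as well as the truncation argument for $T_N$. The possibility of a direct verification is mentioned in \cite{CZ} but not carried out. In Section~\ref{sec:entries} we show that the identities behind the rotation reduce it to a few lines.

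Several ingredients have appeared elsewhere. The relation $JT=TJ$ is the limiting case $\alpha=1$, $k\to1$ of a commutation relation for weighted Hankel matrices, checked entrywise by \v{S}tampach and \v{S}\v{t}ov\'{\i}\v{c}ek \cite[Section 4.1]{SS}; that family does not include $\wt J$ or $J_N$. Building a commuting tridiagonal matrix from bispectral operators, and tuning a coefficient so that it splits into blocks, is the method of Perline \cite{P}, developed further in \cite{GVZ}. The connection between $T$ and the order three map $z\mapsto 1/(1-z)$ is known; see \cite{ES} and \cite[Section 1.1]{C}. Finally, cyclically permuted triples like $X,L,U$ are familiar from the equitable presentations of $\mathfrak{sl}_2$ and $U_q(\mathfrak{sl}_2)$ \cite{BT,Te}; see Remark~\ref{rem:sl2}. Our contribution is to recognize $J$ and $\wt J$ as invariants of this rotation. The proof does not depend on any result from these papers.

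\smallskip
\noindent
{\bf Notation.} Our conventions are as follows:
\begin{itemize}
\item rows and columns are numbered $0,1,2,\dots$, and an entry with a negative index is zero;
\item products of semi-infinite matrices are computed entrywise. In each product below, all factors but at most one are banded, so all sums are finite and multiplication is associative.
\end{itemize}

\section{Bispectrality and a cyclic symmetry}

The factorial formula for $T$ gives $(j+1)T_{j+1,k}=(j+k+1)T_{jk}$, or equivalently
\begin{equation}\label{eq:basic}
(j+1)(T_{j+1,k}-T_{jk})=k\,T_{jk},\qquad j,k\geq 0.
\end{equation}
Thus the columns of $T$ are eigenvectors of a first-order difference operator. By symmetry so are its rows, which makes $T$ bispectral. To express this in matrix form, put
$$
X=\left[\begin{array}{cccc}
0&0&0&\dots\\
0&1&0&\dots\\
0&0&2&\dots\\
\vdots&\vdots&\vdots&\ddots
\end{array}\right],\qquad
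U=\left[\begin{array}{rrrc}
-1&1&0&\dots\\
0&-2&2&\dots\\
0&0&-3&\ddots\\
\vdots&\vdots&\vdots&\ddots
\end{array}\right],\qquad
L=U^\intercal.
$$
Explicitly, $X_{nn}=n$ and $U_{n,n+1}=-U_{nn}=n+1$, and all other entries of $X$ and $U$ vanish.

\begin{theorem}\label{thm:cycle}
We have $UT=TX$, $XT=TL$ and $LT=TU$.
\end{theorem}

\begin{proof}
The first relation is \eqref{eq:basic}, and the second is its transpose. The third says that $LT$ is symmetric. Now
$$(LT)_{jk}=jT_{j-1,k}-(j+1)T_{jk}=-T_{jk}-Q_{jk},$$
where
\begin{equation}\label{eq:Q}
Q_{jk}:=j(T_{jk}-T_{j-1,k})=k\,T_{j-1,k}.
\end{equation}
The last equality is trivial for $j=0$, and otherwise it is \eqref{eq:basic} with $j-1$ in place of $j$. So $Q_{jk}=0$ when $jk=0$, and
$$Q_{jk}=\frac{(j+k-1)!}{(j-1)!\,(k-1)!}\qquad\text{for } j,k\geq1.$$
Hence $Q$ is symmetric, and so is $LT$.
\end{proof}

\begin{remark}\label{rem:sl2}
The matrices $x=2X+I$, $y=2L+I$ and $z=2U+I$ satisfy $[x,y]=2x+2y$ and its cyclic permutations. These are the relations of the equitable basis of $\mathfrak{sl}_2$ \cite{BT}, and $T$ plays the part of what is called a rotator in \cite{Te}. We will not use this interpretation.
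\end{remark}

\section{Cyclic sums commuting with the Pascal matrix}

By Theorem~\ref{thm:cycle}, moving $T$ from the right end of a word in $X,L,U$ to the left end replaces each letter by its successor in the cycle $X\mapsto L\mapsto U\mapsto X$. Summing over an orbit gives a matrix which commutes with $T$.

\begin{theorem}\label{thm:sums}
The matrices
$$S=X+L+U\qquad\text{and}\qquad C=XLU+LUX+UXL$$
commute with $T$.
\end{theorem}

\begin{proof}
We have $ST=T(L+U+X)=TS$ and
\[CT=T(LUX+UXL+XLU)=TC.\qedhere\]
\end{proof}

\subsection{Proof of the Main Theorem}
It remains to read off the entries of $S$ and $C$, and then to truncate.

\begin{theorem}\label{thm:infinite}
We have $J=2I+S$ and $3\wt J=I-C$. In particular, $J$ and $\wt J$ commute with $T$.
\end{theorem}

\begin{proof}
The matrix $S$ is symmetric and tridiagonal, with $S_{n-1,n}=n$ and $S_{nn}=n-2(n+1)=-n-2$. This gives the first formula.

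The matrices $LU=U^\intercal U$ and $UXL=UXU^\intercal$ are also symmetric and tridiagonal, with entries
\begin{align*}
(LU)_{n-1,n}&=-n^2, & (LU)_{nn}&=n^2+(n+1)^2,\\
(UXL)_{n-1,n}&=-(n+1)n^2, & (UXL)_{nn}&=(2n+1)(n+1)^2.
\end{align*}
Since $C_{jk}=(j+k)(LU)_{jk}+(UXL)_{jk}$, the matrix $C$ is symmetric and tridiagonal, and
\begin{align*}
C_{n-1,n}&=-(2n-1)n^2-(n+1)n^2=-3n^3,\\
C_{nn}&=2n\bigl(n^2+(n+1)^2\bigr)+(2n+1)(n+1)^2=6n^3+9n^2+6n+1.
\end{align*}
These are the entries of $I-3\wt J$. The last assertion now follows from Theorem~\ref{thm:sums}.
\end{proof}

\begin{theorem}\label{thm:finite}
For every $N\geq1$, the matrix $J_N$ is a Jacobi matrix and $J_NT_N=T_NJ_N$.
\end{theorem}

\begin{proof}
The symmetric tridiagonal matrix $K=N^2J-\wt J$ commutes with $T$ by Theorem~\ref{thm:infinite}. Its entry $K_{n-1,n}=n(N^2-n^2)$ is positive for $0<n<N$ and zero for $n=N$. So $K$ is block diagonal, and its first block $J_N$ is a Jacobi matrix. The upper left $N\times N$ blocks of the equal matrices $KT$ and $TK$ are therefore $J_NT_N$ and $T_NJ_N$.
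\end{proof}

This completes the proof of the Main Theorem.

\subsection{An entrywise check}\label{sec:entries}
Once $J$ and $\wt J$ are known, their commutation with $T$ can also be confirmed from \eqref{eq:basic} and \eqref{eq:Q} alone. Let $M$ be either matrix. Row $j$ of $M$ sums to $j+1$, so
$$(MT)_{jk}=M_{j,j+1}(T_{j+1,k}-T_{jk})-M_{j,j-1}(T_{jk}-T_{j-1,k})+(j+1)T_{jk}.$$
The factorial formula for $Q$ shows that $jk\,T_{jk}=(j+k)Q_{jk}$. Therefore
\begin{align*}
(JT)_{jk}&=(j+k+1)T_{jk}-Q_{jk},\\
(\wt JT)_{jk}&=(j+1)^2k\,T_{jk}-j^2Q_{jk}+(j+1)T_{jk}\\
&=(2jk+j+k+1)T_{jk}+jk\,Q_{jk}.
\end{align*}
Both results are symmetric in $j$ and $k$, so $MT=(MT)^\intercal=TM$.

\end{document}
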